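# SHARP BOUNDS ON THE GAIN FROM HEAVY-TAILED KERNELS IN DENSITY ESTIMATION ON THE CIRCLE AND THE TORUS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much can be gained over the Epanechnikov kernel by giving arbitrary tails to a symmetric nonnegative kernel on the $d$-dimensional torus. The density $f$ is positive, twice continuously differentiable and without rotational symmetry. All kernels are tuned to $f$, and the comparisons are asymptotic. For $1<p<\infty$, the largest factor by which the $L^p$ norm of the bias can be reduced at equal variance is exactly Choi's martingale constant $c_p$, in every dimension. It exceeds one unless $p=2$. For the $L^p$ risk and every $M>1$, the largest factor saved in sample size, over densities with $\max f\le M\min f$, lies between $c_p^{d/2}$ and $Mc_p^{d/2}$. On the circle, the largest bias reduction at equal variance from convolving the von Mises kernel with a wrapped Cauchy kernel is exactly the $L^p$ norm of the map $X\mapsto X-\mathrm EX$.

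*Key Words and Phrases:* Kernel density estimation, Circular data, Optimal kernel, Wrapped Cauchy kernel, Martingale transform.

## 1. Introduction

A compass bearing or a time of day is a point of the circle, and several such measurements form a point of a torus. Kernel density estimators for these data were studied by Hall et al. (1987) and Di Marzio et al. (2011).

Tsuruta and Sagae (2017) asked whether the heavy tail and the reproductive property of the wrapped Cauchy (WC) kernel are useful in density estimation. They obtained the rate $n^{-2/3}$ for its mean integrated squared error (MISE), against $n^{-4/5}$ for the von Mises (VM) kernel; see also Tenreiro (2022). Yet the WC kernel won some of their simulations. This raises a general question. Can the tail of a kernel give an advantage that persists in large samples, and how large can that advantage be?

The classical theory of optimal kernels assumes the tail away. When the leading bias is a multiple of $f''$, the Epanechnikov kernel is best, both for the MISE (Hodges and Lehmann (1956), Epanechnikov (1969)) and for the $L^1$ risk (Devroye and Györfi (1985), Hall and Wand (1988)). Ameijeiras-Alonso (2024) proved the circular MISE version under a moment condition, and pointed out that this condition fails for the WC kernel.

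We impose no condition on the tail or the shape of a symmetric nonnegative kernel. For positive $C^2$ densities without rotational symmetry, the Epanechnikov kernel remains asymptotically optimal in $L^2$. For every other $p\in(1,\infty)$ it can be beaten in $L^p$, and the largest possible reduction of its bias is the constant $c_p$ of Choi (1992). It may then need almost $c_p^{d/2}$ times as many observations as a kernel with tails, even with its best bandwidth matrix. On the circle we also find the exact bias reduction available from a WC tail. Here the upper bound comes from the reproductive property.

The link between martingales and the operators used below is due to Bañuelos and Bogdan (2007) and Bañuelos and Osękowski (2012). The sharp lower bounds in the latter paper build on Geiss et al. (2010). We show that the kernel problem reduces to these operators, and that their two-dimensional extremals can be realized by densities and kernels on a single circle. To handle the risk, in which bias and noise do not separate, we prove a version of Choi's inequality that allows additive noise with no loss in the constant.

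## 2. Kernel density estimation with unrestricted tails

### 2.1. Definition

We identify the torus $\mathbb T^d$ with $(-\pi,\pi]^d$ and write $R(g)=\int g^2$ and $\phi_k(g)=\int e^{-ik\cdot\theta}g(\theta)d\theta$. For a possibly random function $g$, put $\|g\|_p^p=\mathrm E\int|g|^p$. The variable $Z$ is standard normal.

**Definition 1** *(Densities)*
$\mathcal F$ is the set of strictly positive $C^2$ densities $f$ on $\mathbb T^d$ such that $f(\cdot+y)=f$ only for $y=0$.

The last condition removes a trivial gain. If $f$ has rotational symmetries, averaging a kernel over them reduces the variance and leaves the bias unchanged.

**Definition 2** *(Kernels and estimator)*
A kernel is any probability density $K$ on $\mathbb T^d$ with $K(-\theta)=K(\theta)$, and $\mathcal K$ is the set of all kernels. For an i.i.d. sample $\Theta_1,\dots,\Theta_n$ from $f$,
$$\hat f_K(\theta)=\frac1n\sum_{i=1}^nK(\theta-\Theta_i).$$
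For a positive definite matrix $A$, let $e_A$ be the density on $\mathbb R^d$ proportional to $\{1-x^TA^{-1}x/(d+4)\}_+$. Its covariance matrix is $A$. The class $\mathcal E$ of Epanechnikov kernels consists of all $e_A$ supported in $(-\pi,\pi)^d$.

**Definition 3** *(Best bias, best risk and gain)*
For $\mathcal C,\mathcal D\subset\mathcal K$, and for given $f$ and $p$, put
$$B_r(\mathcal C)=\inf\{\|K*f-f\|_p:\ K\in\mathcal C,\ R(K)\le r\},$$
$$\mathrm{Risk}_n(\mathcal C)=\inf_{K\in\mathcal C}\|\hat f_K-f\|_p,\qquad G_n(\mathcal C,\mathcal D)=\left\{\frac{\mathrm{Risk}_n(\mathcal C)}{\mathrm{Risk}_n(\mathcal D)}\right\}^{(d+4)/2}.$$

The integrated variance of $\hat f_K$ is $R(K)/n+O(1/n)$, so $B_r$ compares biases at equal variance. The risks below have order $n^{-2/(d+4)}$. Hence $G_n$ expresses their ratio as a ratio of sample sizes.

### 2.2. Known results

**Proposition 1** *(Epanechnikov's inequality)*
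Put $\gamma=R(e_I)$. A density $k$ on $\mathbb R^d$ with second moment matrix $A$ satisfies $R(k)\ge R(e_A)=\gamma(\det A)^{-1/2}$.

Indeed, $\int(k-e_A)e_A$ is at least a positive multiple of $\int(k-e_A)\{1-x^TA^{-1}x/(d+4)\}=0$.

For $1<p<\infty$, Choi's constant $c_p$ is the least number such that
$$\Big\|\sum_{j\ge0}v_j\xi_j\Big\|_p\le c_p\Big\|\sum_{j\ge0}\xi_j\Big\|_p\tag{1}$$
for every finite real martingale with initial value $\xi_0$ and differences $\xi_1,\xi_2,\dots$, and every predictable sequence $(v_j)$ in $[0,1]$. We have $c_2=1$, and $(p^*-1)/2\le c_p\le p^*/2$ with $p^*=\max\{p,p/(p-1)\}$.

**Proposition 2** *(Choi (1992); Bañuelos and Osękowski (2012, Corollaries 1.2 and 1.3))*

(a) The constant $c_p$ remains best in (1) for finite Haar expansions and constants $v_j\in\{0,1\}$.

(b) The Fourier multiplier $\omega_2^2/(\omega_1^2+\omega_2^2)$ has norm $c_p$ on $L^p(\mathbb R^2)$.

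**Proposition 3** *(Franchetti (1990); see Shargorodsky and Sharia (2023))*
Every real $X\in L^p$ satisfies $\|X-\mathrm EX\|_p\le w_p\|X\|_p$, where $w_1=2$ and, for $1<p<\infty$,
$$w_p=\max_{0<a<1}\{a^{p-1}+(1-a)^{p-1}\}^{1/p}\{a^{1/(p-1)}+(1-a)^{1/(p-1)}\}^{1-1/p}.$$
The constant is best on $L^p[0,1]$.

Hölder's inequality shows that $w_p>1$ for $p\ne2$. Since $X-\mathrm EX$ is a transform of the type in (1), we also have $c_p\ge w_p$.

## 3. Properties of kernels with arbitrary tails

For a positive semidefinite matrix $A$, and a finite symmetric positive measure $\Lambda$ on $\mathbb T^d$ with mass $|\Lambda|$, define
$$L_Af=\tfrac12\operatorname{tr}(A\nabla^2f),\qquad J_\Lambda f=\int\{f(\cdot+y)-f\}\Lambda(dy).$$
For small $h$, consider the kernel
$$K=e_{h^2A}*\{(1-h^2|\Lambda|)\delta_0+h^2\Lambda\}.\tag{2}$$
Its tail has too little mass to change the leading variance. Its bias, however, is $h^2(L_Af+J_\Lambda f)+o(h^2)$. The problem is how much of $L_Af$ the second term can cancel.

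**Theorem 1** *(Bias at equal variance)*
Let $d\ge1$ and $1<p<\infty$. Every $f\in\mathcal F$ satisfies
$$\limsup_{r\to\infty}\frac{B_r(\mathcal E)}{B_r(\mathcal K)}\le c_p.$$
For every $\varepsilon>0$ there is an infinitely differentiable $f\in\mathcal F$ for which the lower limit of this ratio exceeds $c_p-\varepsilon$.

**Theorem 2** *(Gain in sample size)*
Let $d\ge1$ and $1<p<\infty$, and put $M(f)=\max f/\min f$.

(a) Every $f\in\mathcal F$ satisfies
$$\limsup_{n\to\infty}G_n(\mathcal E,\mathcal K)\le\min\{M(f),2^{(d+4)/2}\}\,c_p^{d/2}.$$
If $p=2$, then $G_n(\mathcal E,\mathcal K)\to1$.

(b) For every $\varepsilon>0$ there is an infinitely differentiable $f\in\mathcal F$ with $M(f)<1+\varepsilon$ and
$$\liminf_{n\to\infty}G_n(\mathcal E,\mathcal K)>c_p^{d/2}-\varepsilon.$$

The upper bounds are proved in Appendix-B and the lower bounds in Appendix-C. Together they give
$$\lim_{M\downarrow1}\ \sup_{f\in\mathcal F,\ M(f)\le M}\ \limsup_{n\to\infty}G_n(\mathcal E,\mathcal K)=c_p^{d/2}.$$
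For $p\ne2$ this gain grows exponentially with the dimension. Already on the circle it is unbounded as $p\to1$ or $p\to\infty$. The kernels that approach it are Epanechnikov kernels with $2d$ small side lobes.

Both upper bounds rest on the following inequality.

**Theorem 3** *(Removing the tail in the presence of noise)*
Let $1<p<\infty$, let $A$ and $\Lambda$ be as above, and let $f\in C^2(\mathbb T^d)$ be real. For every constant $\sigma\ge0$,
$$\|L_Af+\sigma Z\|_p\le\|c_p(L_Af+J_\Lambda f)+\sigma Z\|_p.\tag{3}$$

The proof is in Appendix-A. The case $\sigma=0$ is a periodic instance of Theorem 1.7 of Bañuelos and Osękowski (2012). The new point in (3) is that $c_p$ multiplies only the bias.

## 4. Properties of the wrapped Cauchy tail

Let $d=1$. Write $\mathrm{VM}_\kappa$ for the density proportional to $e^{\kappa\cos\theta}$, and $\mathrm{WC}_\rho$ for the distribution with Fourier coefficients $\rho^{|k|}$. Put
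$$\mathcal V=\{\mathrm{VM}_\kappa:\kappa>0\},\qquad\mathcal W=\{\mathrm{VM}_\kappa*\mathrm{WC}_\rho:\kappa>0,\ 0<\rho\le1\}.$$
Let $|D|$ be the Fourier multiplier $|k|$. For smooth $f$, the leading bias of $\mathrm{WC}_\rho$ is the nonlocal term $-(1-\rho)|D|f$. In general this is not a multiple of $f''$, and it can offset part of the bias of the VM kernel.

**Theorem 4** *(Gain from a WC tail)*
Let $d=1$ and $1\le p<\infty$. Every $f\in\mathcal F$ satisfies
$$\limsup_{r\to\infty}\frac{B_r(\mathcal V)}{B_r(\mathcal W)}\le w_p.$$
For every $\varepsilon>0$ there is an infinitely differentiable $f\in\mathcal F$ for which the lower limit of this ratio exceeds $w_p-\varepsilon$, and
$$\liminf_{n\to\infty}G_n(\mathcal V,\mathcal W)>\sqrt{w_p}-\varepsilon,\qquad\liminf_{n\to\infty}G_n(\mathcal E,\mathcal W)>6\sqrt{\pi w_p/125}-\varepsilon.$$

The proof is in Appendix-D. For $p=1$, the last two constants are $1.414\ldots$ and $1.345\ldots$.

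The extremal densities above are nearly uniform and have fine ripples. A strict gain also occurs in the heavy-tailed family of test densities used by Tsuruta and Sagae (2017).

**Proposition 4** *(WC densities)*
Let $f=\mathrm{WC}_\rho$, with $\rho<1$ sufficiently close to one. There is $p_0>1$ such that $\liminf_nG_n(\mathcal E,\mathcal K)>1$ for $1\le p<p_0$. A strict gain is obtained by mixing an Epanechnikov kernel with the uniform density.

The proof is in Appendix-E.

## 5. Conclusion

For densities in $\mathcal F$, tails give no first-order gain over the Epanechnikov kernel in the MISE. They can give one for every other $p\in(1,\infty)$. The sharp bias factor is $c_p$ for arbitrary symmetric tails, and $w_p$ for a WC tail added to the VM kernel.

These results compare the best members of classes of kernels as the sample grows. They do not supply a data-driven choice, nor do they explain finite-sample MISE simulations. For the risk, the constant $c_p^{d/2}$ is exact as $M(f)\to1$. Over all of $\mathcal F$, we have determined the largest gain in sample size only up to the factor $2^{(d+4)/2}$.

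## 6. Appendix

### 6.1. Appendix-A

**Lemma 1** *(Choi's inequality with a shift)*
For $1<p<\infty$ there is $\eta\in\{-1,1\}$ with the following property. Let $X$ be the final value of a real martingale that starts at zero, on a finite probability space. Let $Y$ be the final value of its transform by a predictable $\{0,1\}$-valued sequence. Then
$$\mathrm E|z+Y|^p\le\mathrm E|\eta z+c_pX|^p\qquad\text{for all }z\in\mathbb R.$$

PROOF. For $p=2$ this follows from orthogonality. Let $p\ne2$, write $c=c_p$, and put
$$V(x,y)=|x|^p-c^p|x+y|^p.$$
We use the method of Burkholder (1984). Call a martingale in $\mathbb R^2$ on a finite probability space *zigzag* if each step moves only one coordinate, chosen predictably. Let $U(x,y)$ be the supremum of $\mathrm EV$ at the final value, over all zigzag martingales starting from $(x,y)$.

Then $U\ge V$, and $U(0,0)=0$ by (1). Also $U(tx,ty)=|t|^pU(x,y)$. Concatenating martingales shows that $U$ is concave in each variable separately. In particular $\sum U(\pm x,\pm y)\le0$, so $U$ is finite. A finite separately concave function is continuous. By Jensen's inequality, $U$ is the least separately concave majorant of $V$. Finally, $U\le0$ on both axes, because it is even and concave there.

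By homogeneity, the contact set $C=\{U=V\}\setminus\{0\}$ may be regarded as a closed subset of the projective line $\mathbb P$. We show that $V$ vanishes at some point of $C$.

*Step 1: $C$ meets both $\{V\le0\}$ and $\{V\ge0\}$.* If $C$ misses $\{V\le0\}$, then $(1+\varepsilon)U>V$ on the unit circle for small $\varepsilon>0$. This holds by compactness where $V\le0$, and by $U\ge V$ where $V>0$. Likewise, if $C$ misses $\{V\ge0\}$, then $(1-\varepsilon)U>V$ on the unit circle.

In either case a positive multiple of $U$ majorizes $|x|^p-c_0^p|x+y|^p$ for some $c_0<c$. Apply Jensen's inequality to zigzag martingales that start on an axis. This gives (1) with the constant $c_0$ for Haar expansions and $v_j\in\{0,1\}$, contradicting Proposition 2(a).

*Step 2: $C$ is connected.* The function $V$ is concave in $y$. Its derivative in $x$ is locally absolutely continuous in $x$, with
$$V_{xx}=p(p-1)\{|x|^{p-2}-c^p|x+y|^{p-2}\}.$$
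Put $a=c^{p/(p-2)}$. Let $I=\{|x|>a|x+y|\}$ if $p>2$, and $I=\{|x|<a|x+y|\}$ if $p<2$. This is a single open arc of $\mathbb P$. On horizontal segments, $V$ is strictly convex inside $I$ and concave outside $I$.

A concave function cannot touch a strictly convex function from above at an interior point. Hence $I$ lies in one component $I'$ of $\mathbb P\setminus C$. Let $\tilde U$ equal $U$ on the cone $I'$ and $V$ elsewhere. It is continuous, and $V\le\tilde U\le U$.

On any horizontal or vertical line, $\tilde U$ has at every point a local affine majorant that touches it there. At points of $I'\cup C\cup\{0\}$, take a supporting line of $U$. The remaining points form an open set disjoint from $I$, on which $\tilde U=V$ is locally concave along the line. A continuous function of one variable with such majorants is concave.

So $\tilde U$ is a separately concave majorant of $V$, and therefore $\tilde U=U$. This means that $C=\mathbb P\setminus I'$, which is connected.

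By Steps 1 and 2, there is $(x_0,y_0)\ne0$ with $U(x_0,y_0)=V(x_0,y_0)=0$. Necessarily $x_0\ne0$, so we may take $x_0=1$. Then $\eta=c(1+y_0)$ is $\pm1$. The pair $(z+Y,\ zy_0+X-Y)$ is the final value of a zigzag martingale starting from $(z,zy_0)$. Thus
$$\mathrm E|z+Y|^p-\mathrm E|\eta z+cX|^p\le U(z,zy_0)=0.\qquad\square$$

PROOF OF THEOREM 3. We use a discrete form of the projection argument of Bañuelos and Bogdan (2007). By approximation, we may assume that $f$ is a trigonometric polynomial, $A$ is positive definite and $\Lambda$ has finite support. Write $A=\sum_{l=1}^da_la_l^T$ and $b=L_Af+J_\Lambda f$. Then $\phi_k(b)=-\psi(k)\phi_k(f)$, where
$$\psi(k)=\tfrac12k^TAk+\int(1-\cos k\cdot y)\Lambda(dy).$$

For small $\delta>0$, define a random pair $(S,v)$ as follows. With probability $1-\delta^2|\Lambda|$, let $v=1$ and $S=\delta\sqrt d\,a_l$, with $l$ uniform on $\{1,\dots,d\}$. Otherwise let $v=0$ and draw $S$ from $\Lambda/|\Lambda|$.

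Take copies $(S_j,v_j)$, symmetric signs $\epsilon_j$ and a uniform point $T_0\in\mathbb T^d$, all independent. Put $T_j=T_{j-1}+\epsilon_jS_j$. The transition operator $P$ of this walk has the multiplier
$$\mu(k)=\mathrm E\cos(k\cdot S)=1-\delta^2\psi(k)+O(\delta^4).$$
For small $\delta$, it lies in $(0,1)$ at every frequency of $b$.

Fix $N$ and let $b_j=P^{N-j}b$. Given $T_0$, the sequence $b_j(T_j)-b_0(T_0)$ is a martingale with final value $X=b(T_N)-P^Nb(T_0)$. Split step $j$ in two by revealing first $(S_j,v_j)$ and then $\epsilon_j$. Multiplying the first half-step by $0$ and the second by $v_j$ gives the transform
$$Y=\sum_{j=1}^N\frac{v_j\epsilon_j}2\{b_j(T_{j-1}+S_j)-b_j(T_{j-1}-S_j)\}.$$

The point $T_N$ is uniform and independent of all the steps. Substituting $T_{j-1}=T_N-\sum_{i\ge j}\epsilon_iS_i$ shows that $\mathrm E(Y\mid T_N)=g(T_N)$, where
$$\phi_k(g)=\phi_k(b)\,\mathrm E\{v\sin^2(k\cdot S)\}\sum_{j=0}^{N-1}\mu(k)^{2j}.$$
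Here $\mathrm E\{v\sin^2(k\cdot S)\}=\delta^2k^TAk+O(\delta^4)$. As $N\to\infty$ and then $\delta\to0$, the factor multiplying $\phi_k(b)$ tends to $k^TAk/\{2\psi(k)\}$. Therefore $g\to L_Af$ uniformly. Also $P^Nb\to0$ uniformly as $N\to\infty$.

Apply Lemma 1 given $T_0$, average over $T_0$, and use Jensen's inequality given $T_N$. In the limit,
$$\|z+L_Af\|_p^p\le\|\eta z+c_pb\|_p^p.$$
Put $z=\sigma Z$ and average. Since $\eta Z$ has the law of $Z$, this proves (3). $\square$

### 6.2. Appendix-B

Lemmas 2–4 hold for $1\le p<\infty$. Put $Q(b,\varrho)=\|b+(\varrho f)^{1/2}Z\|_p$, with $Q(b,\infty)=\infty$. By convexity and the symmetry of $Z$, the quantity $\mathrm E|x+sZ|^p$ is nondecreasing in $s\ge0$, and
$$\max\{\|b\|_p,Q(0,\varrho)\}\le Q(b,\varrho)\le\|b\|_p+Q(0,\varrho).\tag{4}$$
The *rescaling* of a kernel $K$ is the density $h^dK(hx)$ on $h^{-1}(-\pi,\pi]^d$, extended by zero to $\mathbb R^d$.

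**Lemma 2** *(Normal limit)*
Let $f\in\mathcal F$ and $h=n^{-1/(d+4)}$. Suppose that the rescalings $k_n$ of kernels $K_n$ are uniformly bounded and converge in $L^1$ to $k$. If nonrandom continuous functions $b_n$ converge uniformly to $b$, then
$$\|b_n+h^{-2}(\hat f_{K_n}-K_n*f)\|_p\to Q(b,R(k)).$$

PROOF. At each $\theta$, the random term is a sum of $n$ independent centered variables, each bounded by $O(h^2)$. Its variance is
$$\int k_n(x)^2f(\theta-hx)dx+O(h^d)\to R(k)f(\theta).$$
Lindeberg's theorem gives the normal limit. Bernstein's inequality bounds every moment uniformly in $n$ and $\theta$. So the $p$th moments converge, and so do their integrals over $\theta$. $\square$

**Lemma 3** *(Limits of arbitrary kernels)*
Let $f\in\mathcal F$ and $h=h_n\to0$. Suppose that kernels $K_n$ satisfy $\|K_n*f-f\|_p=O(h^2)$, and let $Y_n\in(-\pi,\pi]^d$ have density $K_n$. Then $\mathrm E|Y_n|^2=O(h^2)$, and the following hold along a subsequence.

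(a) $Y_n/h$ converges in law to some $Y$, and $A=\mathrm EYY^T$ is finite.

(b) $h^{-2}(K_n*f-f)$ converges uniformly to a function $b$, which is also a uniform limit of functions $L_Af+J_{\Lambda_n}f$. If all $K_n\in\mathcal E$, then $b=L_Af$.

(c) There is $R_*\in[\gamma(\det A)^{-1/2},\infty]$ such that $\liminf h^dR(K_n)\ge R_*$ and, when $h=n^{-1/(d+4)}$,
$$\liminf h^{-2}\|\hat f_{K_n}-f\|_p\ge Q(b,R_*).$$
If $Y$ has a square-integrable density $k$, then $R_*=R(k)$.

PROOF. We have $2\{1-\phi_k(K_n)\}=\mathrm E|1-e^{ik\cdot Y_n}|^2$. By the triangle inequality, the frequencies $k$ at which this is $O(h^2)$ form a subgroup of $\mathbb Z^d$. It contains every $k$ with $\phi_k(f)\ne0$. These frequencies generate $\mathbb Z^d$, since otherwise a nonzero rotation would fix $f$. Taking the unit vectors for $k$ gives $\mathrm E|Y_n|^2=O(h^2)$, and (a) follows.

By symmetry and Taylor's formula,
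$$h^{-2}(K_n*f-f)(\theta)=\frac1{2h^2}\mathrm E\int_{-1}^1(1-|s|)\,Y_n^T\nabla^2f(\theta+sY_n)Y_n\,ds.$$
These functions are bounded and equicontinuous, so a subsequence converges uniformly.

Choose $t_n\to\infty$ so slowly that $t_nh\to0$ and $h^{-2}\mathrm E(Y_nY_n^T;|Y_n|\le t_nh)\to A$. The contribution of $\{|Y_n|\le t_nh\}$ then tends uniformly to $L_Af$. The remaining contribution is $J_{\Lambda_n}f$, with $\Lambda_n(dy)=h^{-2}K_n(y)1\{|y|>t_nh\}dy$. For Epanechnikov kernels the support has radius $O(h)$, so eventually $\Lambda_n=0$. This proves (b).

For $\varepsilon>0$, let $\tilde K_n=K_n*e_{\varepsilon h^2I}$. Its rescalings are uniformly bounded and converge pointwise to the density $k_\varepsilon(x)=\mathrm Ee_{\varepsilon I}(x-Y)$. By Scheffé's lemma they also converge in $L^1$. Put $R_*=\sup_\varepsilon R(k_\varepsilon)$. Proposition 1 gives $R(k_\varepsilon)\ge\gamma\det(A+\varepsilon I)^{-1/2}$, and $R_*=R(k)$ when $Y$ has a density $k\in L^2$.

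Convolution with a probability density decreases every $L^p$ norm. Hence $h^dR(K_n)\ge h^dR(\tilde K_n)\to R(k_\varepsilon)$. By Lemma 2, also
$$h^{-2}\|\hat f_{K_n}-f\|_p\ge h^{-2}\|e_{\varepsilon h^2I}*(\hat f_{K_n}-f)\|_p\to Q(b,R(k_\varepsilon)).$$
Taking the supremum over $\varepsilon$ proves (c). $\square$

By Theorem 3, for $1<p<\infty$ every pair $(A,b)$ from Lemma 3 satisfies
$$\|L_Af+\sigma Z\|_p\le\|c_pb+\sigma Z\|_p\qquad(\sigma\ge0).\tag{5}$$
Moreover, $\|L_Af\|_p\ge c\operatorname{tr}A$ for all positive semidefinite $A$, with $c=c(f,p)>0$. This holds because the frequencies of $f$ span $\mathbb R^d$. It shows, with (4), that the infima in (6) and (7) below are positive.

PROOF OF THE UPPER BOUND IN THEOREM 1. Write $r=\gamma h^{-d}$ and
$$\beta=\inf_{\det A\ge1}\|L_Af\|_p.\tag{6}$$
The kernels $e_{h^2A}$ give $\limsup h^{-2}B_r(\mathcal E)\le\beta$. So nearly optimal kernels in $\mathcal E$ or in $\mathcal K$ have bias $O(h^2)$, and Lemma 3 applies to any sequence of them. Part (c) gives $\det A\ge1$.

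For $\mathcal E$ we have $b=L_Af$, and hence $h^{-2}B_r(\mathcal E)\to\beta$. For $\mathcal K$, (5) gives $c_p\|b\|_p\ge\beta$, and hence $\liminf h^{-2}B_r(\mathcal K)\ge\beta/c_p$. $\square$

PROOF OF THEOREM 2(a). Let $h=n^{-1/(d+4)}$. The norm of the bias is at most the risk, by Jensen's inequality. So Lemmas 2 and 3 give, in the same way,
$$h^{-2}\mathrm{Risk}_n(\mathcal E)\to q_0:=\inf_AQ\big(L_Af,\gamma(\det A)^{-1/2}\big).\tag{7}$$
Apply Lemma 3 to nearly optimal kernels in $\mathcal K$, along a subsequence that realizes the lower limit of $h^{-2}\mathrm{Risk}_n(\mathcal K)$. We obtain a pair $(A,b)$ with
$$q_0\ge\liminf h^{-2}\mathrm{Risk}_n(\mathcal K)\ge Q(b,\varrho),\qquad\varrho=\gamma(\det A)^{-1/2}.$$
In particular, $A$ is positive definite.

Put $M=M(f)$ and insert $\lambda A$ in (7). Replace $f$ by $M\min f$ in the noise term, apply (5), and then replace $\min f$ by $f$. This gives
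$$q_0\le\|\lambda c_pb+M^{1/2}\lambda^{-d/4}(\varrho f)^{1/2}Z\|_p.$$
Choosing $\lambda$ so that $\lambda c_p=M^{1/2}\lambda^{-d/4}$ yields
$$q_0\le(Mc_p^{d/2})^{2/(d+4)}Q(b,\varrho).$$

Alternatively, (4) and (5) with $\sigma=0$ and $\lambda=c_p^{-4/(d+4)}$ give
$$q_0\le\lambda c_p\|b\|_p+\lambda^{-d/4}Q(0,\varrho)\le2c_p^{d/(d+4)}Q(b,\varrho).$$
Raising these bounds to the power $(d+4)/2$ proves the first assertion.

If $p=2$, then $Q(b,\varrho)^2=\|b\|_2^2+\varrho\ge\|L_Af\|_2^2+\varrho\ge q_0^2$. This proves the second. $\square$

### 6.3. Appendix-C

Call a sequence of nonzero functions $x_m$ *concentrating* if $x_m/\|x_m\|_p\to0$ in measure. We use the following splitting, in the manner of Brezis and Lieb (1983). If $x_m$ and $y_m$ are bounded in $L^p$ and $\|\min(|x_m|,|y_m|)\|_p\to0$, then
$$\|x_m+y_m\|_p^p=\|x_m\|_p^p+\|y_m\|_p^p+o(1).\tag{8}$$
It follows from Hölder's inequality and the bound
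$$\big||x+y|^p-|x|^p-|y|^p\big|\le C_p\min(|x|,|y|)\max(|x|,|y|)^{p-1}.$$

For $a>0$, define
$$q_a(x;f)=\inf_{t>0}\|tx+(at^{-d/2}f)^{1/2}Z\|_p.$$

**Lemma 4** *(Risk for a concentrating bias)*
Let $x_m$ be concentrating, and let $f_m\to(2\pi)^{-d}$ uniformly. Then
$$q_a(x_m;f_m)^{(d+4)/2}\sim C\,a\,\|x_m\|_p^{d/2},$$
where $C>0$ depends only on $p$ and $d$.

PROOF. Rescaling $t$ shows that $q_a(\lambda x;f)^{(d+4)/2}=a\lambda^{d/2}q_1(x;f)^{(d+4)/2}$. So we may assume that $a=1$ and $\|x_m\|_p=1$. By (4), the infimum may be restricted to a fixed compact interval of positive $t$. On that interval the norms are uniformly Lipschitz in $t$. For each $t$, dominated convergence and (8) show that the $p$th power of the norm tends to $t^p+t^{-dp/4}\|(2\pi)^{-d/2}Z\|_p^p$. This limit does not depend on the sequences. $\square$

PROOF OF THE LOWER BOUNDS IN THEOREMS 1 AND 2.

*Step 1: a construction on the circle.* Laplacians of functions in $C_c^\infty(\mathbb R^2)$ are dense in $L^p$, because a harmonic function in the dual space vanishes. By Proposition 2(b), there are therefore real $F_m\in C_c^\infty(\mathbb R^2)$ with
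$$\|\partial_y^2F_m\|_p/\|\Delta F_m\|_p\to c_p.$$
After a dilation, $F=F_m$ is supported in $[-1/m,1/m]^2$. Regard it as a function on $\mathbb T^2$. For an integer $N$, put
$$u(\theta)=N^{-2}F(\theta,N\theta),\qquad\Lambda=\frac{N^4}{8\pi^2}(\delta_{2\pi/N}+\delta_{-2\pi/N}).$$
A shift of $\theta$ by $2\pi/N$ leaves the second argument of $F$ unchanged. Hence, uniformly in $\theta$ as $N\to\infty$,
$$g:=\tfrac12u''=\tfrac12(\partial_y^2F)(\theta,N\theta)+O(N^{-1}),$$
$$b:=\tfrac12u''+J_\Lambda u=\tfrac12(\Delta F)(\theta,N\theta)+O(N^{-1}).$$

For uniform $\theta$, the law of $(\theta,N\theta)$ tends to the uniform law on $\mathbb T^2$. Taking $N=N_m$ large enough, we obtain $u_m,\Lambda_m,g_m,b_m$ such that $g_m$ and $b_m$ are concentrating and
$$\|g_m\|_p/\|b_m\|_p\to c_p.$$
Subtract the mean of $u_m$. If necessary, add a multiple of $\cos\theta$ to make $\phi_1(u_m)\ne0$, choosing it small enough to preserve these properties.

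*Step 2: the densities.* Put
$$f_m(\theta)=(2\pi)^{-d}+\varepsilon_m\sum_{j=1}^du_m(\theta_j),$$
with $\varepsilon_m>0$ so small that $f_m>0$ and $f_m\to(2\pi)^{-d}$ uniformly. The unit vectors are frequencies of $f_m$, so $f_m\in\mathcal F$. Let $\Lambda_m'$ be the sum of copies of $\Lambda_m$ on the $d$ coordinate axes, and put
$$x_m=L_If_m=\varepsilon_m\sum_jg_m(\theta_j),\qquad y_m=x_m+J_{\Lambda_m'}f_m=\varepsilon_m\sum_jb_m(\theta_j).$$

For independent variables $\xi,\xi'$ and $\tau>0$, we have $\mathrm E\min(|\xi|,|\xi'|)^p\le\tau^p+\mathrm E|\xi|^p\Pr(|\xi'|>\tau)$. So (8) applies to the normalized sums, one coordinate at a time. It shows that $x_m$ and $y_m$ are concentrating and that $\|x_m\|_p/\|y_m\|_p\to c_p$.

*Step 3: the best Epanechnikov kernel.* We have $L_Af_m=\varepsilon_m\sum_jA_{jj}g_m(\theta_j)$, and $f_m$ is invariant under permutations of the coordinates. Put $t=\operatorname{tr}A/d$. Averaging over permutations gives
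$$Q(L_Af_m,\varrho)\ge Q(tx_m,\varrho)\qquad(\varrho\ge0).$$
Also $\det A\le t^d$. So scalar matrices suffice in (6) and (7), which gives $\beta=\|x_m\|_p$ and $q_0=q_\gamma(x_m;f_m)$.

*Step 4: the competing kernel.* Fix $m$, and use (2) with $A=tI$ and $\Lambda=t\Lambda_m'$. Then $h^{-2}(K*f_m-f_m)\to ty_m$ uniformly, and $R(K)\le\gamma t^{-d/2}h^{-d}$. The rescalings of $K$ are bounded and tend to $e_{tI}$ in $L^1$.

Taking $t=1$ gives
$$\liminf_{r\to\infty}\frac{B_r(\mathcal E)}{B_r(\mathcal K)}\ge\frac{\|x_m\|_p}{\|y_m\|_p}.$$
Applying Lemma 2 and optimizing over $t$ gives
$$\liminf_{n\to\infty}G_n(\mathcal E,\mathcal K)\ge\left\{\frac{q_\gamma(x_m;f_m)}{q_\gamma(y_m;f_m)}\right\}^{(d+4)/2}.$$
As $m\to\infty$, the first bound tends to $c_p$. By Lemma 4, the second tends to $c_p^{d/2}$. $\square$

### 6.4. Appendix-D

PROOF OF THEOREM 4. Here $d=1$ and $\gamma=3/(5\sqrt5)$. Put $\gamma'=1/(2\sqrt\pi)$. We use the standard facts that, as $\kappa\to\infty$,
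$$R(\mathrm{VM}_\kappa)\sim\gamma'\sqrt\kappa,\qquad1-\phi_k(\mathrm{VM}_\kappa)\sim k^2/(2\kappa)\quad(k\ne0).$$
Also, the rescalings of $\mathrm{VM}_\kappa$ with $h=\kappa^{-1/2}$ are bounded and tend in $L^1$ to the standard normal density. Finally, $\mathrm{WC}_\rho$ is a Cauchy law of scale $-\log\rho$, taken modulo $2\pi$.

*Step 1: an inequality for the WC kernel.* For every real $b\in L^p$,
$$\|b-\mathrm{WC}_\rho*b\|_p\le w_p\|b\|_p.\tag{9}$$
To see this, we use the device of Rota (1962). Let $T$ be uniform, and let $T'=T+\xi$, where $\xi$ is independent of $T$ and has law $\mathrm{WC}_{\sqrt\rho}$. The reproductive property $\mathrm{WC}_{\sqrt\rho}*\mathrm{WC}_{\sqrt\rho}=\mathrm{WC}_\rho$ gives
$$(b-\mathrm{WC}_\rho*b)(T)=\mathrm E\big[b(T)-\mathrm E\{b(T)\mid T'\}\ \big|\ T\big].$$
Jensen's inequality and Proposition 3, applied given $T'$, prove (9).

*Step 2: the upper bound.* Consider kernels in $\mathcal W$ with bias $O(h^2)$. By Lemma 3, $1-\rho\,\phi_1(\mathrm{VM}_\kappa)=O(h^2)$. So along a subsequence,
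$$1/(\kappa h^2)\to t,\qquad(1-\rho)/h^2\to s,$$
with $t,s\in[0,\infty)$. The limits in Lemma 3 are then
$$Y\sim N(0,t),\qquad R_*=\gamma't^{-1/2},\qquad b=\tfrac t2f''-s|D|f.\tag{10}$$
For kernels in $\mathcal V$ we have $s=0$.

Take $r=\gamma'/h$. The constraint $R(K)\le r$ forces $t\ge1$. Since VM kernels satisfying the constraint can realize $t=1$, it follows that $h^{-2}B_r(\mathcal V)\to\|f''/2\|_p$.

If $s>0$, put $a=2s/t$. The identity $\int_0^1a\rho^{a-1}(1-\rho^{|k|})d\rho=|k|/(a+|k|)$ gives
$$\tfrac t2f''=\int_0^1a\rho^{a-1}(b-\mathrm{WC}_\rho*b)\,d\rho.$$
By (9), $\|f''/2\|_p\le w_p\|b\|_p$. This also holds if $s=0$, and the upper bound follows.

*Step 3: extremal densities.* By Proposition 3, there is a smooth function $\alpha$ on $\mathbb T$, with mean $\bar\alpha$, such that $\|\alpha-\bar\alpha\|_p>(w_p-1/m)\|\alpha\|_p$. Let $\chi\ne0$ be smooth, with mean zero and support in $[-1/m,1/m]$. Choose smooth periodic functions $v$ and $\zeta$ with
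$$v''=2(\alpha-\bar\alpha),\qquad-|D|\zeta=\bar\alpha\chi.$$
Put
$$u(\theta)=N^{-2}\chi(\theta)v(N\theta)+N^{-1/2}\zeta(\theta),\qquad s=N^{1/2}.$$
Summing absolute values of Fourier coefficients shows that $|D|\{\chi\,v(N\cdot)\}=O(N)$ uniformly. Hence, uniformly,
$$\tfrac12u''=\chi(\theta)\{\alpha(N\theta)-\bar\alpha\}+O(N^{-1/2}),$$
$$\tfrac12u''-s|D|u=\chi(\theta)\alpha(N\theta)+O(N^{-1/2}).$$

Choose $N=N_m$ large, and form $f_m\in\mathcal F$ from $u$ as in Appendix-C. The sequences
$$x_m=\tfrac12f_m'',\qquad y_m=\tfrac12f_m''-s_m|D|f_m$$
are then concentrating, and $\|x_m\|_p/\|y_m\|_p\to w_p$.

Fix $m$, and take $\kappa\sim1/(th^2)$ and $\rho=1-ts_mh^2$. The bias of $\mathrm{VM}_\kappa*\mathrm{WC}_\rho$, divided by $h^2$, tends uniformly to $ty_m$. Its rescalings are bounded and tend in $L^1$ to the $N(0,t)$ density. For $t=1$, we can choose $\kappa$ so that $R(\mathrm{VM}_\kappa*\mathrm{WC}_\rho)\le R(\mathrm{VM}_\kappa)\le\gamma'/h$. This proves that the bias bound is sharp.

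For the risks, take $h=n^{-1/5}$. Lemma 2 gives
$$\limsup h^{-2}\mathrm{Risk}_n(\mathcal W)\le q_{\gamma'}(y_m;f_m).$$
Lemma 3 with (10), and (7), give
$$\liminf h^{-2}\mathrm{Risk}_n(\mathcal V)\ge q_{\gamma'}(x_m;f_m),\qquad h^{-2}\mathrm{Risk}_n(\mathcal E)\to q_\gamma(x_m;f_m).$$
By Lemma 4, the resulting lower bounds for the two gains tend to $\sqrt{w_p}$ and $(\gamma/\gamma')\sqrt{w_p}=6\sqrt{\pi w_p/125}$ as $m\to\infty$. $\square$

### 6.5. Appendix-E

PROOF OF PROPOSITION 4. First let $p=1$. Write $\rho=e^{-\varepsilon}$, so that
$$f(\theta)=\frac{\sinh\varepsilon}{2\pi(\cosh\varepsilon-\cos\theta)}.$$
Put $g=f''/2$. As $\varepsilon\to0$, we have $\|g\|_1\asymp\varepsilon^{-2}$ and $\|\sqrt f\|_1\asymp\varepsilon^{1/2}\log(1/\varepsilon)$.

Let $t$ minimize $Q(tg,\gamma t^{-1/2})$, whose minimum is $q_0$. The product $\|tg\|_1\,Q(0,\gamma t^{-1/2})^4$ does not depend on $t$. So (4) shows that $\|tg\|_1\asymp Q(0,\gamma t^{-1/2})$ at the minimizer. Therefore
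$$\lambda:=\gamma^{-1/2}t^{5/4}\asymp\varepsilon^{5/2}\log(1/\varepsilon).$$

In (2), take $A=t$ and let $\Lambda$ be $s$ times the uniform distribution. By Lemma 2, the risk divided by $h^2$ tends to
$$Q\big(tg+s\{(2\pi)^{-1}-f\},\ \gamma t^{-1/2}\big).$$
The derivative of this expression at $s=0$ is
$$\int\omega\,\{(2\pi)^{-1}-f\},\qquad\omega=2\Phi(\lambda g/\sqrt f)-1,\tag{11}$$
where $\Phi$ is the standard normal distribution function.

For fixed $\theta\ne0$, we have $g/\sqrt f=O(\varepsilon^{1/2})$, so $\omega(\theta)\to0$. At $\theta=\varepsilon x$,
$$\varepsilon^{5/2}g/\sqrt f\to\pi^{-1/2}(3x^2-1)(1+x^2)^{-5/2},$$
so $\omega(\varepsilon x)\to\operatorname{sgn}(3x^2-1)$ for almost every $x$. The standard Cauchy law gives mass $1/3$ to $\{3x^2<1\}$. By dominated convergence, the derivative (11) tends to $-1/3$. Thus, for each sufficiently small $\varepsilon$, some $s>0$ gives a limit strictly below $q_0$.

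Now fix $\varepsilon$, $t$ and $s$, and normalize Lebesgue measure to have mass one. This does not change $G_n$. The value $q_0$ is then nondecreasing in $p$, while the limit for the mixture is continuous in $p$. So the strict inequality persists for $p$ close to one. $\square$
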